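\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\newcommand{\KDE}{\mathrm{KDE}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{One Neighbor Suffices: Kernel Density Estimation in Logarithmic Time at the Nearest-Neighbor Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard rule in Kernel Density Estimation (KDE) sets the bandwidth to the typical distance from a point to its nearest neighbor. Karppa, Aum\"uller, and Pagh argued that a few neighbors then determine the density, provided that distances follow a power law. Without such an assumption, the known bounds on the query time in high dimensions are polynomial in the number of points $n$, even at this bandwidth. We show that no assumption is needed for fast queries. For the Gaussian and exponential kernels and any dataset in $\R^d$, every query within a constant number of bandwidths of the data can be answered with relative error $\eps$ in time $O(d\log n/\eps^2)$, using space $O(nd)+n^{1+o(1)}/\eps^2$. The estimator is unbiased. It finds one approximate nearest neighbor and uses it, together with a short code for the offset of the query, as the address of a precomputed sample. We prove a cell-probe lower bound that matches the resulting tradeoff between the number of stored samples and their size, including the leading constant in the exponent. It also shows that the Gaussian kernel is a threshold: for the kernels $\exp(-\|x-y\|^p)$, constantly many probes suffice in polynomial space if $p\le2$, and do not if $p>2$.
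\end{abstract}

\section{Introduction}

Given a dataset $X$ of $n$ points in $\R^d$, the \emph{kernel density estimate} at a query $y\in\R^d$ is
\[
  \mu=\KDE_X(y)=\frac1n\sum_{z\in X}K_h(z,y).
\]
We consider the kernels
\begin{equation}\label{eq:kernel}
  K_h(z,y)=\exp\left(-\frac{\|z-y\|^p}{p\,h^p}\right),
\end{equation}
where the norm is Euclidean, $p\ge1$ is fixed, and $h>0$ is the \emph{bandwidth}. The case $p=1$ is the \emph{exponential kernel} and $p=2$ is the \emph{Gaussian kernel}.

The task is to preprocess $X$ so that $\mu$ can be approximated quickly within a factor $1\pm\eps$. In high dimensions, running times are usually expressed through a lower bound $\tau$ on $\mu$. Random Sampling (RS) takes $O(1/(\eps^2\tau))$ kernel evaluations, and hashing reduces the dependence on $\tau$ to a smaller power of $1/\tau$.

The DEANN algorithm of \citet{KAP22} sums the contributions of $k$ Approximate Nearest Neighbors (ANN) exactly and estimates the rest from $m$ uniform samples. To explain its performance, the authors consider the rule of thumb that sets $h$ to the median nearest-neighbor distance, which they attribute to \citet{JDH99}. Their Lemma~5 says that polylogarithmically many neighbors carry almost all of the density at this scale, \emph{if} the distances from the query follow a power law with a fixed exponent. This suggests a question:
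\begin{quote}
\emph{Does the nearest-neighbor bandwidth make KDE easy on every dataset?}
\end{quote}

There are reasons to expect a negative answer. The rule only ensures that a typical query has one data point within distance about $h$. Its density may still be $\Theta(1/n)$, so the bounds in terms of $\tau$ remain polynomial in $n$. Nor does the nearby point have to matter. Any configuration of distances acquires such a point by a single insertion, which changes the kernel sum by at most one. DEANN itself needs $k+m=\Omega(\sqrt n)$ when $\sqrt n$ points lie at distance $h$ from the query and all others are remote: $\sqrt n/2$ neighbors account for half of the density, and $o(\sqrt n)$ samples miss the other half.

\subsection{Our contribution}

Call a query \emph{$r$-near} if it is within distance $rh$ of some data point. We obtain the following results.
\begin{enumerate}
\item[(i)] The answer to the question is yes. For $1\le p\le2$, all $O(1)$-near queries can be answered in time $O(d\log n/\eps^2)$ with almost linear space. With space $O(nd+n^{1+\delta}/\eps^2)$, for any fixed $\delta>0$, the number of kernel evaluations is $O(1/\eps^2)$ (Theorem~\ref{thm:main}). The best previous bounds that apply to these queries are $n^{\Omega(1)}$.
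\item[(ii)] The estimator makes one black-box call to an arbitrary ANN index and asks for one point. It is unbiased whatever the index returns. Its error guarantee depends only on the distance to the returned point, which the algorithm can check (Theorem~\ref{thm:blackbox}).
\item[(iii)] We determine how much one neighbor is worth. Suppose that each data point owns a table of $S$ blocks of $w$ bits, and that a query reads one block from the table of its nearest neighbor. For the Gaussian kernel, if that neighbor has kernel value at least $\kappa$, the optimal tradeoff is
\[
  \ln S\cdot\ln w=(1+o(1))\,\ln(1/\kappa)\cdot\ln n
\]
in the parameter range of Corollary~\ref{cor:sharp}. A corresponding formula holds for every $p>1$.
\item[(iv)] The Gaussian kernel is the last of the kernels~\eqref{eq:kernel} for which constantly many memory accesses suffice. For $p>2$, polynomial space requires $\Omega(\log^{1-2/p}n/\log\log n)$ cell probes on $1$-near queries, even if the exact nearest neighbor is supplied for free (Corollary~\ref{cor:threshold}).
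\end{enumerate}

The idea is to use the neighbor $x$ as an \emph{address}. Take the Gaussian kernel with $h=1$. Importance sampling would ideally draw $z$ with probability proportional to
\[
  K_h(z,y)\ \propto\ K_h(z,x)\,e^{\langle z-x,\,y-x\rangle}.
\]
The first factor is known during preprocessing. The second cannot be ignored: points up to distance about $\sqrt{2\ln n}$ are relevant, so it varies by $\exp(\Theta(\sqrt{\log n}))$. However, a random $T$-bit code for $y-x$ predicts each inner product with a sub-Gaussian error of variance $O(\log n/T)$. For $T=\delta\log_2 n$ this is a constant, and we can afford to store a sample for each of the $n^{1+\delta}$ pairs of a point and a code. The code is too short to predict all the inner products at once. That is not required, since the variance of importance sampling depends only on weighted averages of the exponentiated errors.

Section~\ref{sect:theory} presents the algorithm and Section~\ref{sect:lower} the lower bound. The longer proofs are in the appendices.

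\textbf{Limitations.} Preprocessing takes slightly more than quadratic time. The constants deteriorate quickly as $\delta\to0$, and we report no experiments. The probability guarantees are for each fixed query. The median rule makes a query from the data distribution $1$-near with probability at least one half; covering more queries takes a higher quantile or a bandwidth that adapts to the query (Section~\ref{sect:rule}). The sharp constant in (iii) concerns one probe into a per-point table. For several probes we prove only a lower bound.

\subsection{Related work}

\textbf{Kernel density estimation.}
\citet{CS17} obtained query time roughly $\tau^{-1/2}$ by using locality-sensitive hashing for importance sampling. \citet{CKNS20} reduced the exponent to $0.173$ for the Gaussian kernel and $0.1$ for the exponential kernel; see \citet{GW26} for a recent account. We also recall a recent manuscript that uses asymmetric hashing to reach a Gaussian query exponent of about $0.05$ at a space exponent of about $4.15$ (we quote these figures from memory). None of these bounds improves when the query has a close neighbor. Polylogarithmic dependence on $1/\tau$ is known for polynomially decaying kernels, for which \citet{BCIS18} also give a black-box reduction to ANN search. The polynomial method gives $n^{o(1)}$ time per query when the dimension is logarithmic and the \emph{whole} instance has small diameter~\citep{AA22}. We restrict neither the dimension nor the diameter.

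\textbf{Sums from nearest neighbor search.}
Combining the largest terms with a uniform sample also appears in \citet{MLE17}. Closest to our question is the work of \citet{ZPSA26} on softmax attention. They show that $\Theta(\sqrt n/\eps)$ retrieved points are necessary and sufficient with one unmodified index, and that $O(1/\eps^2)$ suffice after a random coordinate is appended to the data. Their search oracle is exact, and they leave approximate oracles open. We need only a constant-factor approximation, which is why our count of kernel evaluations turns into a running time. Their lower bound is for an oracle model and does not apply to our tables.

\textbf{Techniques.}
Our ingredients have the following origins. Coding the offset from a nearby center is standard in vector search~\citep{JDS11}. For $b=2$, our code is equivalent to the hash of \citet{Cha02}, decoded linearly as in one-bit compressed sensing~\citep{PV13}. Mixing a proposal with the uniform distribution is defensive importance sampling~\citep{Hes95}, and our truncation argument follows \citet{CD18}. Lemma~\ref{lem:ann} is a variant of known constructions~\citep{KOR00,DIIM04,Kap15}, included to make the dependence on $\delta$ explicit. The lower bound uses rectangles as in \citet{MNSW98} and hypercontractivity as in \citet{PTW10} and \citet{ALRW17}. \citet{CS17} derived a one-probe lower bound for unrestricted KDE queries from the latter two works. Ours holds for near queries and adaptive probes.

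\section{Preliminaries}

We write $[n]=\{0,\ldots,n-1\}$ and $L=\ln n$. Datasets may contain repeated points. Running times refer to a real RAM that can draw uniform and Gaussian variables and operate on words of $O(\log n)$ bits. Unless $h$ is shown, we rescale so that $h=1$ and write $K$ for $K_1$.

\begin{definition}
A query $y$ is \emph{$r$-near} if $\dist(y,X)\le rh$. A number $Z$ is an \emph{$\eps$-approximation} of $\mu$ if $|Z-\mu|\le\eps\mu$.
\end{definition}

Besides the inequalities of Chernoff and Hoeffding, we use two standard facts. First, let $M_b$ be the maximum of $b\ge2$ independent standard Gaussians and let $\gamma_b=\E[M_b]$. Then $\gamma_2^2=1/\pi$, and $\gamma_b^2/\ln b\to2$ as $b\to\infty$. As the maximum is $1$-Lipschitz, Gaussian concentration~\citep[Theorem~5.5]{BLM13} gives
\begin{equation}\label{eq:conc}
  \E[e^{s(M_b-\gamma_b)}]\le e^{s^2/2}\qquad\text{for all }s\in\R.
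\end{equation}

Second, an \emph{$\alpha$-correlated copy} of $s\in\{\pm1\}^d$ is obtained by flipping each coordinate independently with probability $(1-\alpha)/2$. Let $\mathrm T_\alpha f(s)$ be the expectation of $f$ at such a copy. The Bonami--Beckner inequality~\citep[Chapters~9--10]{OD14} states that, under the uniform measure,
\begin{equation}\label{eq:hyper}
  \|\mathrm T_\alpha f\|_{1+\zeta}\le\|f\|_{1+\alpha^2\zeta}\qquad\text{for }0\le\alpha\le1,\ \zeta>0.
\end{equation}

\section{Algorithmic approach and analysis}\label{sect:theory}

Fix a radius $r\ge1$. For $x\in X$, define
\[
  R=r+(r^p+pL)^{1/p},\qquad X_x=\{z\in X:\|z-x\|\le R\}.
\]
If $\|y-x\|\le r$, then every $z\notin X_x$ satisfies
\begin{equation}\label{eq:far}
  K(z,y)\le e^{-r^p/p}/n\le K(x,y)/n\le\mu.
\end{equation}
Uniform sampling is adequate for these points, so our work concerns $X_x$.

\subsection{Factoring the kernel at a neighbor}

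Let $G(v)=\|v\|^{p-2}v$, with $G(0)=0$, and let
\[
  \Delta=\begin{cases}
    3r^p&\text{if }1\le p<2,\\
    0&\text{if }p=2,\\
    \frac{p-1}{2}\,r^2(R+r)^{p-2}&\text{if }p>2.
  \end{cases}
\]

\begin{lemma}\label{lem:linear}
Let $\|y-x\|\le r$. For $z\in X_x$, define $\eta_z$ by
\[
  K(z,x)\,e^{\langle G(z-x),\,y-x\rangle}=K(z,y)\,e^{\eta_z}.
\]
Then $|\eta_z-\eta_{z'}|\le\Delta$ for all $z,z'\in X_x$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\subsection{Coding the offset}

Fix integers $b\ge2$ and $T\ge1$, and draw independent standard Gaussian vectors $g_{i,j}\in\R^{d+1}$ for $i\in[T]$ and $j\in[b]$. Given $u\in\R^d$ with $\|u\|\le r$, form the unit vector $\hat u=(u,\sqrt{r^2-\|u\|^2})/r$. The \emph{code} $\sigma(u)\in[b]^T$ has entries
\[
  \sigma_i(u)=\arg\max_{j\in[b]}\langle g_{i,j},\hat u\rangle.
\]
If $\|u\|>r$, we let $\sigma(u)$ be the zero string. A string $\sigma\in[b]^T$ is \emph{decoded} as the vector $u_\sigma\in\R^d$ consisting of the first $d$ coordinates of
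\[
  \frac{r}{T\gamma_b}\sum_{i\in[T]}g_{i,\sigma_i}.
\]

\begin{lemma}\label{lem:code}
For all $u,v\in\R^d$ with $\|u\|\le r$,
\[
  \E\big[e^{\langle v,\,u_{\sigma(u)}-u\rangle}\big]\le\exp\left(\frac{r^2\|v\|^2}{2T\gamma_b^2}\right).
\]
\end{lemma}
\begin{proof}
The choice of $\sigma_i(u)$ depends only on components along $\hat u$. Hence $g_{i,\sigma_i(u)}$ is distributed as $M_b\hat u+g^\perp$, where $g^\perp$ is an independent standard Gaussian vector orthogonal to $\hat u$. Split $(v,0)$ into its components along and orthogonal to $\hat u$. By~\eqref{eq:conc},
\[
  \E\big[e^{s\langle(v,0),\,g_{i,\sigma_i(u)}-\gamma_b\hat u\rangle}\big]\le e^{s^2\|v\|^2/2}.
\]
Set $s=r/(T\gamma_b)$, multiply over the $T$ independent rounds, and use $\langle(v,0),r\hat u\rangle=\langle v,u\rangle$.
\end{proof}

\subsection{How one neighbor helps random sampling}

For $x\in X$ and $\sigma\in[b]^T$, define weights and a probability distribution on $X$ by
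\begin{equation}\label{eq:q}
  \omega_{x,\sigma}(z)=\mathbf 1[z\in X_x]\,K(z,x)\,e^{\langle G(z-x),\,u_\sigma\rangle},
  \qquad
  q_{x,\sigma}(z)=\frac1{2n}+\frac{\omega_{x,\sigma}(z)}{2\sum_{z'\in X}\omega_{x,\sigma}(z')}.
\end{equation}
The denominator is positive because $x\in X_x$. These distributions do not depend on the query, so Algorithm~\ref{alg:main} can sample from all of them in advance. The subroutine $\mathrm{ANN}_X$ may be any procedure that returns a point of $X$ and is independent of the random choices made in \textsc{Preprocess}.

\begin{algorithm}[t]
\caption{Density estimation from one neighbor.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Preprocess}{$X,r,b,T,m$}
  \State Draw the vectors $g_{i,j}$.
  \For{$x\in X$ and $\sigma\in[b]^T$}
    \State Draw $z_1,\ldots,z_m$ independently from $q_{x,\sigma}$.
    \State Store the indices of these points and the values $q_{x,\sigma}(z_i)$ in block $(x,\sigma)$.
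  \EndFor
\EndProcedure
\Function{Query}{$y$}
  \State $x\gets\mathrm{ANN}_X(y)$ and $\sigma\gets\sigma(y-x)$.
  \State Read $z_1,\ldots,z_m$ from block $(x,\sigma)$.
  \State \Return $Z=\frac1{nm}\sum_{i=1}^m K(z_i,y)/q_{x,\sigma}(z_i)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Apart from the dataset and the ANN index, the algorithm uses space $O(nb^Tm+bTd)$ and query time $O((bT+m)d)$. Its accuracy is governed by
\[
  V=\frac{r^2R^{2p-2}}{T\gamma_b^2}.
\]

\begin{theorem}\label{thm:blackbox}
Let $p\ge1$ and $\eps\in(0,1)$. Fix a query $y$ and condition on the point $x$ returned by $\mathrm{ANN}_X(y)$. Then $\E[Z]=\KDE_X(y)$. If, in addition, $\|y-x\|\le r$ and
\[
  m\ge\frac{10^5}{\eps^2}\exp\Big(\Delta+\min\Big\{V,\ \frac V2+\sqrt{2V\ln(160/\eps)}\Big\}\Big),
\]
then $Z$ is an $\eps$-approximation with probability at least $9/10$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:blackbox}.
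\end{proof}

The first term in the minimum gives the right dependence on $\eps$, and the second gives the optimal exponent when $V$ is large. Neither requires an estimate of $\mu$ or any knowledge of the recall of the index.

\subsection{Logarithmic query time}

Theorem~\ref{thm:blackbox} tolerates a crude neighbor, and a crude neighbor can be found with one dictionary lookup.

\begin{lemma}\label{lem:ann}
For $\delta\in(0,1/2]$ and $\rho>0$, there is a randomized index of size $O(n^{1+\delta}+d\log n)$ that returns a point of $X$ in time $O(d\log n)$. If $\dist(y,X)\le\rho$, then with probability at least $9/10$ the returned point is within distance $c\rho$ of $y$, where $c=O(\delta^{-1}\ln(1/\delta))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ann}.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $p\in[1,2]$ and $C\ge1$. For every $\delta\in(0,1/2]$ there is a number $\Gamma=\exp(O(\delta^{-3}\ln^2(1/\delta)))$ such that, for every dataset, bandwidth, and $\eps\in(0,1)$, there is a data structure with
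\[
  \text{space }O(nd+\Gamma n^{1+\delta}/\eps^2)\qquad\text{and}\qquad\text{query time }O(d\log n+\Gamma d/\eps^2).
\]
Its output is unbiased for every query. For every $C$-near query, it is an $\eps$-approximation with probability at least $4/5$. The expected preprocessing time is $O(dn^{2+\delta}+\Gamma n^{1+\delta}/\eps^2)$.

In particular, space $O(nd)+n^{1+o(1)}/\eps^2$ suffices for query time $O(d\log n/\eps^2)$.
\end{theorem}
\begin{proof}
Use the index of Lemma~\ref{lem:ann} with $\rho=C$, and set $r=cC$, $b=2$, and $T=\lceil\delta\log_2n\rceil$. We will take $\Gamma=\exp(C'r^2/\delta)$ for a large constant $C'$. If $r^2>L$, then $\Gamma>n$ and exact summation meets the bounds, so assume $r^2\le L$.

Since $p\le2$, we have $R^{2p-2}\le R^p=O(L)$. Therefore $V=O(r^2/\delta)$, while $\Delta\le3r^2$. Theorem~\ref{thm:blackbox} applies with $m=O(\Gamma/\eps^2)$, and the two failure probabilities add up to at most $1/5$. There are at most $2n^{1+\delta}$ blocks, and each is built in time $O(nd+m)$ by the alias method. For the last claim, take $\delta=(\ln\ln n)^{-1/4}$, so that $\Gamma=(\log n)^{o(1)}$.
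\end{proof}

For $p>2$ and fixed $\delta$, the same parameters give $\Delta,V=O(L^{1-2/p})$. The number of kernel evaluations is then $\exp(O(\log^{1-2/p}n))/\eps^2$, which is still $n^{o(1)}/\eps^2$.

\subsection{Consequences for bandwidth selection}\label{sect:rule}

The next lemma connects near queries with the rule of thumb. It applies whenever the query and the data are drawn independently from one distribution, or arise from a random split of a fixed collection.

\begin{lemma}\label{lem:rule}
Let $x_0,\ldots,x_{n-1},y$ be exchangeable random points, and let $h$ be the $k$-th smallest of the distances $\min_{j\ne i}\|x_i-x_j\|$, $i\in[n]$. Then $\Pr[\dist(y,X)\le h]\ge k/(n+1)$.
\end{lemma}
\begin{proof}
Let $h'$ be the $k$-th smallest nearest-neighbor distance among all $n+1$ points. Inserting $y$ increases none of the old distances, so $h'\le h$. At least $k$ of the $n+1$ points have a neighbor within distance $h'$. By exchangeability, $y$ is one of them with probability at least $k/(n+1)$.
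\end{proof}

One can also let the bandwidth follow the query. In Lemma~5(a) of \citet{KAP22}, for instance, $h=\dist(y,X)/\sqrt2$, and with this choice every query is $\sqrt2$-near.

\begin{corr}
Theorem~\ref{thm:main} remains true if $h\in[h_{\min},h_{\max}]$ is supplied with the query. The space and the preprocessing time grow by a factor $O(1+\log n\cdot\log(h_{\max}/h_{\min}))$.
\end{corr}
\begin{proof}
Build the structure for the bandwidths $h_{\min}(1+1/L)^{j/p}$, $j=0,1,\ldots$, until $h_{\max}$ is reached. Given $h$, use the smallest of them with $h'\ge h$, but put $K_h$ in the numerator of the estimator. This preserves unbiasedness. A query that is $C$-near for $h$ is also $C$-near for $h'$, so its density $\mu'$ at bandwidth $h'$ is $\Omega(1/n)$. We have $K_{h'}^{1+1/L}\le K_h\le K_{h'}$, and Jensen's inequality gives $\mu\ge(\mu')^{1+1/L}=\Omega(\mu')$. Thus $K_h(z,y)/\mu=O(K_{h'}(z,y)/\mu')$ for all $z$. The second moment~\eqref{eq:second} in Appendix~\ref{app:blackbox} grows by a constant factor, and we increase $m$ by the same factor.
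\end{proof}

\section{Limits of what a neighbor can do}\label{sect:lower}

In the \emph{cell-probe model}, the dataset is encoded in $S$ cells of $w$ bits, and a query reads $t$ cells adaptively. Computation and shared randomness are free. We also give the query algorithm its exact nearest neighbor for free. This neighbor is the same point in all of our hard instances. Consequently, if a query reads only from a table owned by its nearest neighbor, then $S$ may be taken to be the size of that one table.

Throughout this section, $n\to\infty$, the radius satisfies $1\le r=o(L^{1/p})$, and
\[
  B=r\,(pL)^{1-1/p}.
\]
Up to a factor $1+o(1)$, this is the largest change in $\ln K(z,\cdot)$ over a step of length $r$, starting where the kernel value is $1/n$. We say that a structure \emph{solves the $r$-near problem} if, for every dataset and every $r$-near query whose coordinates have $O(\log n)$ bits, it approximates $\mu$ within a factor of two with probability at least $2/3$.

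\begin{theorem}\label{thm:lower}
Fix $p>1$, let $d\ge B^2$, and let $a$ satisfy $B=o(a)$ and $a=o(B^2)$. Every structure that solves the $r$-near problem with $t\ln S\le a$ has
\[
  \ln(tw)\ge(1-o(1))\,\frac{B^2}{4a}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Algorithm~\ref{alg:main} attains this bound, although the bound allows a block to contain arbitrary information about the dataset.

\begin{corr}\label{cor:sharp}
Fix $p>1$. Let $B^2\le d\le L^{O(1)}$, $B=o(a)$, and $a=o(B^2/\ln L)$. If $p\ne2$, assume also that $r=O(1)$ and $a=o(L)$. Consider structures in which each data point owns at most $e^a$ blocks of $w$ bits, and a query reads one block owned by its nearest neighbor. The least $w$ for which such a structure solves the $r$-near problem satisfies
\[
  \ln w=(1+o(1))\,\frac{B^2}{4a}.
\]
\end{corr}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $t=1$. For the upper bound, fix $b$ and apply Theorem~\ref{thm:blackbox} with $T=\lfloor a/\ln b\rfloor$ and $\eps=1/3$. Since $rR^{p-1}=(1+o(1))B$,
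\[
  \frac V2=(1+o(1))\,\frac{2\ln b}{\gamma_b^2}\cdot\frac{B^2}{4a}.
\]
We have $\Delta=O(1)$ for $p\le2$ and $\Delta=O(B^2/L)$ for $p>2$, so both $\Delta$ and $\sqrt V$ are $o(B^2/a)$. Store the coordinates of the samples in the block, with their probabilities rounded to relative precision $1/n$. Then $w=mL^{O(1)}$, and $\ln L=o(B^2/a)$ by assumption. Finally, $2\ln b/\gamma_b^2$ is arbitrarily close to $1$ for large $b$.
\end{proof}

For the Gaussian kernel, put $\kappa=e^{-r^2/2}$. Then $B^2/4=\ln(1/\kappa)\ln n$, which gives the formula in the introduction. For example, if $\ln\ln n\ll\ln(1/\kappa)\ll\ln n$ and each point owns $n^\delta$ blocks, the optimal block size is $\kappa^{-(1+o(1))/\delta}$. The cost is thus a power of the \emph{largest} kernel value, where for RS and hashing it is a power of the average one.

\begin{corr}\label{cor:threshold}
Fix $p\ge1$ and $r\ge1$, and let $d=\lceil L^2\rceil$ and $w=\Theta(d\log n)$. With $n^{O(1)}$ cells in total, the $r$-near problem can be solved with $O(1)$ probes if $p\le2$, even without the free neighbor. If $p>2$, it requires $\Omega(\log^{1-2/p}n/\log\log n)$ probes.
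\end{corr}
\begin{proof}
For $p\le2$, use Theorem~\ref{thm:main} with constant $\delta$ and $\eps$, taking the random projections and shifts from the shared randomness. A query makes one dictionary lookup and reads $O(1)$ samples.

For $p>2$, we may assume $S\ge n$. Suppose that $1\le t\le\beta L^{1-2/p}/\ln L$ for a small constant $\beta$. Then $a=t\ln S$ satisfies $L\le a=O(\beta B^2/\ln L)$, and $B=o(L)$. Theorem~\ref{thm:lower} gives $\ln(tw)=\Omega(\beta^{-1}\ln L)$. For small enough $\beta$, this contradicts $tw=O(L^4)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Write $u=y-x$, $v=z-x$, and $\varphi(v)=\|v\|^p/p$. Then
\[
  \eta_z=\varphi(v-u)-\varphi(v)+\langle G(v),u\rangle.
\]
For $p=2$ this equals $\|u\|^2/2$, independently of $z$. In general, $\varphi$ is convex with subgradient $G$, so $\eta_z\ge0$. It remains to show $\eta_z\le\Delta$ for $p\ne2$.

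For $p>2$, the Hessian of $\varphi$ has operator norm at most $(p-1)(R+r)^{p-2}$ on the segment from $v$ to $v-u$. Taylor's theorem gives the claim.

For $p<2$ and $\|v\|\ge r$, the concavity of $s\mapsto s^{p/2}$ gives
\[
  \varphi(v-u)\le\varphi(v)+\tfrac12\|v\|^{p-2}\big(\|u\|^2-2\langle v,u\rangle\big),
\]
so $\eta_z\le r^p/2$. For $p<2$ and $\|v\|<r$, we have $\eta_z\le(2r)^p/p+r^p\le3r^p$. \qed

\section{Proof of Theorem~\ref{thm:blackbox}}\label{app:blackbox}

Let $u=y-x$, $\sigma=\sigma(u)$, and $q=q_{x,\sigma}$. Let $P(z)=K(z,y)/(n\mu)$ be the ideal sampling distribution, so that
\[
  \frac Z\mu=\frac1m\sum_{i=1}^m\frac{P(z_i)}{q(z_i)}.
\]
Conditioned on the vectors $g_{i,j}$, the distribution $q$ is fixed and positive, and the $z_i$ are independent samples from it. Each summand therefore has mean one. This proves unbiasedness.

Now assume $\|u\|\le r$. For $z\in X_x$, let $\xi_z=\langle G(z-x),u_\sigma-u\rangle$. Since $\|G(z-x)\|\le R^{p-1}$, Lemma~\ref{lem:code} gives
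\begin{equation}\label{eq:subg}
  \E[e^{s\xi_z}]\le e^{s^2V/2}\qquad\text{for all }s\in\R.
\end{equation}
In particular, both of the sums
\[
  W_\pm=\sum_{z\in X_x}P(z)\,e^{\pm\xi_z}
\]
have expectation at most $e^{V/2}$. On $X_x$ we have $\omega_{x,\sigma}(z)=K(z,y)e^{\eta_z+\xi_z}$. Lemma~\ref{lem:linear} and Equations~\eqref{eq:far} and~\eqref{eq:q} then yield
\begin{equation}\label{eq:ratio}
  \frac{P(z)}{q(z)}\le
  \begin{cases}
    2e^{\Delta}W_+e^{-\xi_z}&\text{if }z\in X_x,\\
    2&\text{otherwise.}
  \end{cases}
\end{equation}
We treat the two terms of the minimum separately.

\paragraph{The first term.} By~\eqref{eq:ratio}, the conditional second moment of one summand is
\begin{equation}\label{eq:second}
  \sum_{z\in X}\frac{P(z)^2}{q(z)}\le2+2e^\Delta W_+W_-.
\end{equation}
By Markov's inequality, $W_+$ and $W_-$ are both at most $30e^{V/2}$, except with probability $2/30$. In that case~\eqref{eq:second} is at most $1802\,e^{\Delta+V}$. If $m\ge10^5\eps^{-2}e^{\Delta+V}$, Chebyshev's inequality bounds the conditional failure probability by $1802/10^5<1/30$. The total is at most $1/10$.

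\paragraph{The second term.} Let $s=\sqrt{2V\ln(160/\eps)}$ and $H=\{z\in X_x:\xi_z<-s\}$. By~\eqref{eq:subg}, each point lies in $H$ with probability at most $e^{-s^2/(2V)}=\eps/160$. Hence $\E[P(H)]\le\eps/160$.

Write $Z/\mu=Y_1+Y_2$, where $Y_1$ collects the samples that fall in $H$. Conditioned on the $g_{i,j}$, the means of $Y_1$ and $Y_2$ are $P(H)$ and $1-P(H)$. Since $Y_1\ge0$, we get $\E|Y_1-P(H)|\le2\E[P(H)]\le\eps/80$. Thus $|Y_1-P(H)|\le\eps/2$, except with probability $1/40$.

Except with another probability $1/40$, we have $W_+\le40e^{V/2}$. In that case, by~\eqref{eq:ratio}, the ratio $P/q$ is at most $\Lambda=80e^{\Delta+V/2+s}$ outside $H$. The conditional variance of $Y_2$ is then at most $\Lambda/m$. If $m\ge10^5\eps^{-2}e^{\Delta+V/2+s}$, then $Y_2$ deviates from its mean by more than $\eps/2$ with probability at most $320/10^5$. The three probabilities add up to less than $1/10$. \qed

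\section{Proof of Lemma~\ref{lem:ann}}\label{app:ann}

Let $\theta=c_0\delta/\ln(1/\delta)$, where the absolute constant $c_0>0$ is small enough that $\theta\le1/5$ and $\theta\ln(e/\theta)\le\delta/100$ for all $\delta\in(0,1/2]$. Set $c=20/\theta$ and $k=\lceil50\ln(20n)\rceil$. Define $\psi\colon\R^d\to\{0,1\}^k$ by
\[
  \psi_i(x)=\left\lfloor\frac{\langle g_i,x\rangle}{c\rho}+\beta_i\right\rfloor\bmod2,
\]
with independent standard Gaussian vectors $g_i$ and independent uniform shifts $\beta_i\in[0,1)$.

For every string within Hamming distance $\theta k$ of $\psi(x)$ for some $x\in X$, store one such $x$ in a dictionary with constant lookup time~\citep{FKS84}. The number of entries is at most $n\exp(k\theta\ln(e/\theta))=O(n^{1+\delta})$. A query looks up $\psi(y)$, and returns an arbitrary data point if there is no entry.

Fix $x$, and let $s=\langle g_i,x-y\rangle/(c\rho)$. Over the choice of $\beta_i$, the bits $\psi_i(x)$ and $\psi_i(y)$ differ with probability $\dist(s,2\mathbb Z)$.

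If $\|x-y\|\le\rho$, each bit differs with probability at most $\E|s|\le1/c$. By Markov's inequality, the Hamming distance is at most $20k/c=\theta k$ with probability at least $19/20$. In that case the lookup finds an entry.

If $\|x-y\|>c\rho$, then $s$ is a centered Gaussian of variance at least one. We have
\[
  \dist(s,2\mathbb Z)\ge\frac2\pi\,|\sin(\pi s/2)|\ge\frac{1-\cos\pi s}{\pi},
\]
so each bit differs with probability at least $(1-e^{-\pi^2/2})/\pi>0.3$. By Hoeffding's inequality, the Hamming distance is at most $k/5$ with probability at most $e^{-k/50}\le1/(20n)$. Hence, with probability at least $19/20$, no such point is stored under $\psi(y)$. A union bound over the two events completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By padding with zeros, we may assume $d=\lceil B^2\rceil$. Fix $\zeta\in(0,1/10)$ and set
\[
  \alpha=\frac B{2a},\qquad N=\big\lfloor e^{(1-4\zeta)\alpha B}\big\rfloor,\qquad
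  M=\Big\lfloor\frac{n-1}N\Big\rfloor,\qquad\rho=\big(p(1-\zeta)L\big)^{1/p}.
\]
The hypotheses give $\alpha\to0$, $\alpha B\to\infty$, $B=o(L)$, and $r=o(\rho)$. It follows that $N=n^{o(1)}$ and $M=n^{1-o(1)}$.

\paragraph{The instances.} An instance is given by strings $s_0,s_1,\ldots,s_N\in\{\pm1\}^d$. The query is $y=rs_0/\sqrt d$. The first data point is the origin. The other $n-1$ are divided as evenly as possible among the locations $\rho s_j/\sqrt d$, $1\le j\le N$, so each $j$ receives between $M$ and $2M$ points. The query is $r$-near, and its nearest neighbor is always the origin. The free neighbor thus carries no information. Rounding $r/\sqrt d$ and $\rho/\sqrt d$ down to $O(\log n)$ bits changes $r$ and $\rho$ by factors $1-o(1)$, which does not affect the estimates below.

Under the distribution $\mathcal D_0$, all strings are independent and uniform. Under $\mathcal D_1$, the strings $s_1,\ldots,s_N$ are independent and uniform, and $s_0$ is an $\alpha$-correlated copy of $s_J$ for a uniformly random $J\in\{1,\ldots,N\}$.

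\paragraph{The density separates the distributions.} Let $\theta_j=\langle s_0,s_j\rangle/d$. A point at location $j$ has kernel value $f(\theta_j)$, where
\[
  f(\theta)=\exp\big(-(\rho^2+r^2-2r\rho\theta)^{p/2}/p\big).
\]
Uniformly for $\theta\in[-1,1]$, and for large $n$,
\[
  (\ln f)'(\theta)=(1+o(1))\,r\rho^{p-1}\ge(1-\zeta)B,\qquad Mf(\theta)\ge n^{\zeta-o(1)}\ge1.
\]
By Hoeffding's inequality, $\theta_j$ deviates from its mean by more than $\zeta\alpha$ with probability at most $2\exp(-\zeta^2(\alpha B)^2/2)=o(1/N)$; under $\mathcal D_1$ we first condition on $J$. With probability $1-o(1)$ we therefore have
\begin{align*}
  n\mu&\le1+2MNf(\zeta\alpha)\le3MNf(\zeta\alpha)&&\text{under }\mathcal D_0,\\
  n\mu&\ge Mf((1-\zeta)\alpha)\ge Mf(\zeta\alpha)\,e^{(1-3\zeta)\alpha B}\ge e^{\zeta\alpha B}MNf(\zeta\alpha)&&\text{under }\mathcal D_1.
\end{align*}
The ratio of these bounds tends to infinity. Comparing the output of the structure with a fixed threshold thus gives a test whose acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at least $1/3-o(1)$. Fix the random choices of the structure so that this still holds.

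\paragraph{Most rectangles are large.} A \emph{transcript} consists of the $t$ addresses, the $t$ cell contents, and the outcome of the test. The instances with a given transcript form a product set $A\times\mathcal F$, where $A$ is a set of strings $s_0$ and $\mathcal F$ is a set of tuples $(s_1,\ldots,s_N)$. Write $\nu$ for the uniform measure on either side. Call the transcript \emph{large} if
\[
  \nu(A)\ge e^{-a}/200\qquad\text{and}\qquad\nu(\mathcal F)\ge2^{-tw}/100.
\]
For a fixed dataset, at most $2S^t\le2e^a$ transcripts occur, and their sets $A$ partition the queries. For a fixed query, at most $2^{tw}$ transcripts occur, and their sets $\mathcal F$ partition the tuples. Under $\mathcal D_0$, the transcript is therefore large with probability at least $0.98$.

\paragraph{Large rectangles cannot avoid $\mathcal D_1$.} Fix a large transcript, and let $\ell=\mathrm T_\alpha\mathbf 1_A/\nu(A)$. This function is nonnegative with mean one, and
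\begin{equation}\label{eq:lr}
  \frac{\mathcal D_1(A\times\mathcal F)}{\mathcal D_0(A\times\mathcal F)}
  =\E\bigg[\frac1N\sum_{j=1}^N\ell(s_j)\ \bigg|\ (s_1,\ldots,s_N)\in\mathcal F\bigg].
\end{equation}
By~\eqref{eq:hyper},
\[
  \E[\ell^{1+\zeta}]\le\nu(A)^{\frac{1+\zeta}{1+\alpha^2\zeta}-(1+\zeta)}\le(200e^a)^{\alpha^2\zeta(1+\zeta)}.
\]
Let $\lambda=20^{1/\zeta}(200e^a)^{\alpha^2(1+\zeta)}$. Then $\E[\ell\,\mathbf 1_{\ell>\lambda}]\le\lambda^{-\zeta}\E[\ell^{1+\zeta}]\le1/20$, so $\min\{\ell,\lambda\}$ has mean at least $0.95$. The Chernoff bound for the independent variables $\min\{\ell(s_j),\lambda\}/\lambda\in[0,1]$ gives
\begin{equation}\label{eq:tail}
  \Pr\bigg[\frac1N\sum_{j=1}^N\ell(s_j)<0.9\bigg]\le\exp\Big(-\frac N{760\lambda}\Big).
\end{equation}

Suppose that the right-hand side of~\eqref{eq:tail} is at most $10^{-4}\,2^{-tw}$. Conditioned on $\mathcal F$, the event in~\eqref{eq:tail} then has probability at most $0.01$. The ratio~\eqref{eq:lr} is consequently at least $0.89$ for every large transcript. The two transcript distributions are then within total variation distance $0.02+0.11$ of each other, which contradicts the advantage $1/3-o(1)$ of the test.

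We conclude that $tw\ln2+\ln10^4>N/(760\lambda)$. Moreover,
\[
  \ln\frac N\lambda\ge(1-4\zeta)\alpha B-(1+\zeta)\alpha^2a-O_\zeta(1)=(1-9\zeta)\,\frac{B^2}{4a}-O_\zeta(1).
\]
Since $B^2/a\to\infty$ and $\zeta$ can be taken arbitrarily small, the theorem follows. \qed

\end{document}
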